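\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\minf}{m_{\mathrm{inf}}}
\newcommand{\mloc}{m_{\mathrm{loc}}}
\newcommand{\Cbin}{C_{\mathrm{bin}}}

\title{Adaptivity in Noisy Quantitative Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when adaptive testing saves tests in quantitative group testing (QGT) with additive Gaussian noise. There are $k=n^\theta$ defectives among $n$ items, the noise variance is $\sigma^2$, and $s=k/(4\sigma^2)$ is fixed. Put
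\[
\minf=\frac{2k\log(n/k)}{\log(1+s)},\qquad \mloc=8\sigma^2(1+\sqrt\theta)^2\log n .
\]
The best non-adaptive design for exact recovery uses $(1+o(1))\max\{\minf,\mloc\}$ tests. We show that the two terms respond to adaptivity in opposite ways. The bound $\mloc$ holds for every algorithm with $o(\log n/\log\log n)$ stages, while three stages beat $\minf$ by a constant factor. Hence multi-stage testing lowers the leading constant if and only if $s/\log(1+s)>(1+\sqrt\theta)/(1-\sqrt\theta)$. With unlimited adaptivity, a test yields on average at most $C$ nats, where $\cosh 2C=1+sC$. For approximate recovery with weighted tests, this rate is attained.
\end{abstract}

\section{Introduction}
In quantitative group testing (QGT), a test reports how many of $k$ unknown defective items lie in a chosen pool. We consider counts observed with Gaussian noise of variance $\sigma^2$. Li, Sangwan, Li and Mazumdar~\cite{LSLM} showed that the number of non-adaptive tests needed for exact recovery has order $k\log(n/k)/\log(1+k/\sigma^2)$ when $k=n^\theta$. Their result leaves open the leading constant, and whether it helps to choose pools after seeing earlier outcomes. We study both questions when $\sigma^2$ is at least of order $k$, that is, when the noise is at least comparable to the fluctuation of a count.

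\subsection{Non-adaptive Testing}
Converse bounds for noisy pooled data were given by Scarlett and Cevher~\cite{SCa}, and correlation decoders were analyzed in~\cite{HKK,LSLM}. Two obstacles limit a design. First, the tests must carry enough information, which leads to $\minf$. Second, the weakest defective must be separated from the strongest non-defective, which leads to $\mloc$. The constant $(1+\sqrt\theta)^2$ in $\mloc$ is familiar from variable selection with orthogonal or random Gaussian designs~\cite{GJWY,BNST}. In those designs different items see nearly independent noise. A general design can correlate the errors of different items, so a large expected number of errors need not make an error likely. This is the main difficulty in proving that $\mloc$ is necessary.

\subsection{Adaptive Testing}
Aldridge~\cite{Ald} related adaptive group testing to coding with feedback, and asked how adaptive and multi-stage testing compare with non-adaptive testing. Scarlett~\cite{Sca} gave multi-stage algorithms for noisy Boolean tests. Florin, Ho and Jiang~\cite{FHJ} used the adder channel with feedback to treat noiseless QGT with two defectives. Arias-Castro, Cand\`es and Davenport~\cite{ACD} bounded the benefit of adaptive linear measurements of bounded norm. We know of no earlier sharp threshold for adaptive QGT with Gaussian noise.

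\subsection{Multiple Access with Feedback}
Feedback can enlarge the capacity of a multiple access channel~\cite{GW,Oza}. For the symmetric Gaussian channel, Kramer~\cite{Kra} constructed feedback codes for any number of users. Sula, Gastpar and Kramer~\cite{SGK} proved them optimal, using the dependence balance idea of Hekstra and Willems~\cite{HW}. These codes need real-valued inputs, whereas a pool can only include or exclude an item. Their users are also distinct transmitters, whereas the defectives are unknown.

\subsection{Our Contributions}
Table~\ref{tab} lists the bounds.
\begin{itemize}
\item We prove that $\mloc$ tests are necessary for exact recovery, for arbitrary pools and up to order $\log n/\log\log n$ adaptive stages. The proof tracks a dense subgraph of the Boolean lattice near the sets on which the algorithm can still succeed. It combines reverse hypercontractivity, used for converses in~\cite{LHV}, with region growing~\cite{LR}.
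\item We prove that three stages beat $\minf$ for every fixed $s$.
\item We obtain the sharp non-adaptive threshold and the exact set of noise levels at which multi-stage testing helps. We also obtain the sharp multi-stage threshold at all other noise levels, and on an interval where it does help.
\item For approximate recovery with unlimited adaptivity, we show that the threshold is given by a many-user feedback capacity. For weighted tests it has a closed form. This form is the limit of the formula of~\cite{Kra,SGK}; our part is the reduction and a short direct converse.
\end{itemize}
Two things are not settled. We do not prove the bound $\mloc$ for an unlimited number of stages, and for ordinary pools we bound the feedback capacity without computing it.

\textbf{Organization.} Section~\ref{sec:prelim} defines the testing models. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Auxiliary lemmas are in the Appendix.

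\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
\textbf{Setting} & \textbf{Type of Bound} & \textbf{Reference} & \textbf{Number of tests}\\
\hline
Exact, non-adaptive & Order & \cite{LSLM} & $\Theta(\minf)$\\
 & Threshold & Theorem~\ref{thm:exact} & $\max\{\minf,\mloc\}$\\
\hline
Exact, multi-stage & Lower bound & Theorem~\ref{thm:stage} & $\mloc$\\
 & Upper bound & Theorem~\ref{thm:exact} & $\max\{(1-\eta)\minf,\mloc\}$, $\eta>0$\\
\hline
Approximate, adaptive pools & Threshold & Theorem~\ref{thm:approx} & $k\log(n/k)/\Cbin$, $C_0<\Cbin\le C_*$\\
Approximate, adaptive weights & Threshold & Theorem~\ref{thm:approx} & $k\log(n/k)/C_*$, $\cosh 2C_*=1+sC_*$\\
\hline
\end{tabular}
\caption{Bounds for Gaussian QGT. Our entries hold up to a factor $1+o(1)$, and $C_0=\frac12\log(1+s)$.}
\label{tab}
\end{table}

\section{Preliminaries}\label{sec:prelim}
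\subsection{Basic Notations}
Logarithms are natural, and w.h.p.\ means with probability $1-o(1)$ as $n\to\infty$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $h$ for differential entropy. Sets are identified with their indicator vectors, and distances between sets are Hamming distances. By Paley's construction~\cite{Pal} and the prime number theorem for progressions, there are Hadamard matrices of order $(1+o(1))t$ as $t\to\infty$.

\subsection{Quantitative Group Testing}
Fix $\theta\in(0,1)$, and let $k=\lfloor n^\theta\rfloor$ and $L=\log(n/k)$. The defective set $D$ is a uniformly random $k$-subset of $[n]$, with indicator $x^*$. A pool $a\in\{0,1\}^n$ returns $y=\langle a,x^*\rangle+\cN(0,\sigma^2)$, with independent noise in each test. Since $k$ is known, we may work with
\[
u=2y-k=\langle b,x^*\rangle+\cN(0,v),\qquad b=2a-\mathbf 1\in\{\pm1\}^n,\quad v=4\sigma^2 .
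\]
The tests are the rows of a matrix $B$, whose $i$-th column is $B_i$. We write $s=k/v$ and
\[
C_0=\tfrac12\log(1+s),\qquad \mu_0=\frac1{1+\sqrt\theta},\qquad \mu_1=1-\mu_0=\sqrt\theta\,\mu_0 .
\]
Thus $\minf=kL/C_0$ and $\mloc=2v\log n/\mu_0^2$.

An algorithm outputs a $k$-set $\widehat D$. It achieves \emph{exact recovery} if $\widehat D=D$ w.h.p., and \emph{approximate recovery} if $|D\setminus\widehat D|=o(k)$ w.h.p. A task has \emph{threshold} $m^*$ if, for every fixed $\varepsilon>0$, it is possible with $(1+\varepsilon)m^*$ tests and impossible with $(1-\varepsilon)m^*$ tests. Running time is not restricted.

\subsection{Testing Models}
\paragraph{Stages.} An $r$-stage algorithm performs at most $r$ batches of tests. The pools in a batch, and their number, may depend on all earlier batches. The total number of tests never exceeds $m$. The algorithm is \emph{non-adaptive} if $r=1$, and \emph{adaptive} if $r$ is unrestricted.

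\paragraph{Weighted tests.} In this relaxation $B$ has real entries, subject to $\|B_i\|^2\le m$ for every item $i$. Pools meet the constraint with equality. Tests are pools unless we say otherwise.

\subsection{Feedback Strategies}
A \emph{strategy} with $Q$ users and length $\ell$, at level $s$, consists of independent random variables $U_1,\dots,U_Q$ and functions $f_{j,t}$. It generates
\[
X_{j,t}=f_{j,t}(U_j,Y_1,\dots,Y_{t-1}),\qquad Y_t=\sum_{j=1}^Q X_{j,t}+Z_t,\qquad 1\le t\le\ell,
\]
with independent $Z_t\sim\cN(0,Q/s)$. We require $\sum_{j,t}\E X_{j,t}^2\le Q\ell$. The strategy is \emph{binary} if every $X_{j,t}$ lies in $\{\pm1\}$. Its \emph{rate} is $I(U;Y)/\ell$, where $U=(U_j)$ and $Y=(Y_t)$.

Let $\Cbin=\Cbin(s)$ be the supremum of the rates of binary strategies. Let $C_*=C_*(s)$ be the positive solution of
\[
\cosh 2C=1+sC,\qquad\text{equivalently}\qquad 2\sinh^2C=sC .
\]
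It is unique because $\sinh^2C/C$ increases from $0$ to $\infty$.

\section{Main Results}\label{sec:main}
\subsection{Multi-stage converse}
The first theorem allows $\sigma$ to depend on $n$ in any way.

\begin{theorem}[Multi-stage converse]\label{thm:stage}
Fix $\varepsilon\in(0,1)$ and let $\delta=\varepsilon\theta/8$. Every algorithm with at most $\delta\log n/\log\log n$ stages and at most $(1-\varepsilon)\mloc$ tests satisfies $\Pr(\widehat D=D)\to0$.
\end{theorem}

\subsection{Approximate recovery}
The second theorem describes the information term when the number of stages is unlimited.

\begin{theorem}[Approximate recovery]\label{thm:approx}
Fix $s>0$.
\begin{itemize}
\item The non-adaptive threshold is $kL/C_0$, both for pools and for weighted tests.
\item The adaptive threshold is $kL/\Cbin$ for pools and $kL/C_*$ for weighted tests.
\item We have $C_0<\Cbin\le C_*$, and some binary strategy of length two has rate above $C_0$.
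\end{itemize}
As $s\to0$, both $\Cbin$ and $C_*$ equal $s/2-o(s^2)$, whereas $C_0=s/2-s^2/4+O(s^3)$.
\end{theorem}

The ratio $C_*/C_0$ tends to $1$ as $s\to0$ and as $s\to\infty$. Numerically, its maximum is about $1.537$, near $s=5.3$. The gain that we prove for pools is much smaller than this.

\subsection{Exact recovery}
\begin{theorem}[Exact recovery]\label{thm:exact}
Fix $s>0$.
\begin{itemize}
\item The non-adaptive threshold is $\max\{\minf,\mloc\}$. It is attained by pools with i.i.d.\ $\mathrm{Ber}(1/2)$ entries.
\item There is $\eta=\eta(s,\theta)>0$ such that, for every $\varepsilon>0$, a three-stage algorithm achieves exact recovery with $(1+\varepsilon)\max\{(1-\eta)\minf,\mloc\}$ tests.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Define $s_\theta$ by $s_\theta/\log(1+s_\theta)=(1+\sqrt\theta)/(1-\sqrt\theta)$. Consider exact recovery with at most $r$ stages, where $3\le r=o(\log n/\log\log n)$.
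\begin{itemize}
\item If $s\le s_\theta$ is fixed, or if $s\to0$, the threshold is $\mloc$, and one stage attains it.
\item If $s>s_\theta$ is fixed, three stages beat every non-adaptive design by a constant factor.
\item There is $s'_\theta>s_\theta$ such that for $s_\theta<s\le s'_\theta$ the threshold is $\mloc$, while the non-adaptive threshold is the larger quantity $\minf$.
\end{itemize}
\end{corollary}

\section{Proofs of Theorems \ref{thm:stage}, \ref{thm:approx} and \ref{thm:exact}}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:stage}}
\subsubsection{Dense families}
Consider the bipartite graph whose \emph{upper} vertices are the $k$-subsets of $[n]$, whose \emph{lower} vertices are the $(k-1)$-subsets, and whose edges are inclusions. For a vertex set $H$, let $H_1$ and $H_0$ be its upper and lower parts, and let $e(H)$ be the number of edges inside $H$. For $K_1,K_0>0$, call $H$ \emph{$(K_1,K_0)$-dense} if it is nonempty and
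\[
e(H)\ge K_1|H_1|+K_0|H_0| .
\]
Deleting an upper vertex of degree below $K_1$, or a lower vertex of degree below $K_0$, makes this inequality strict. So every dense set contains a \emph{core}: a dense subset in which upper degrees are at least $K_1$ and lower degrees are at least $K_0$.

For a family $\cG$ of $k$-sets, let $\cG^\rho$ be the set of vertices within distance $\rho$ of $\cG$. We will use the following fact:
\begin{equation}\label{eq:ball}
\text{if $|\cG|\le1$ and $\cG^\rho$ contains a $(K_1,K_0)$-dense set, then }\min\{K_1,K_0\}\le\rho .
\end{equation}
Indeed, take a vertex of a core that is farthest from the member of $\cG$. All its neighbors in the core are one step closer, and it has at most $\rho$ such neighbors.

\subsubsection{One stage}
Put $v'=(1-\varepsilon/2)v$. The next lemma says that one stage cannot reduce density much, provided that we enlarge the neighborhood.

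\begin{lemma}\label{lem:stage}
There is $C=C(\varepsilon)$ such that the following holds for large $n$. Let $B\in\{\pm1\}^{m\times n}$ with $0<\tau:=m/v'\le8\log n$. Let $\cG$ and $\cG(u)$, $u\in\mathbb R^m$, be families of $k$-sets such that
\[
\Pr\bigl(x\in\cG(Bx+N)\bigr)\ge 1/n\quad\text{for all }x\in\cG,\qquad N\sim\cN(0,vI).
\]
Suppose that $\rho\ge1$ and that $\cG^\rho$ contains a $(K_1,K_0)$-dense set. Then for some $u$ the set $\cG(u)^{C\rho\log n}$ contains a set that is
\[
\Bigl(K_1e^{-\mu_1^2\tau/2}/\log n,\ \ K_0e^{-\mu_0^2\tau/2}/\log n\Bigr)\text{-dense}.
\]
\end{lemma}

\begin{proof}
Let $H\subset\cG^\rho$ be the dense set. For a vertex $x$, let $p_x$ be the density of $\cN(Bx,v'I)$. This describes an observation $w$ that is slightly less noisy than the real one.

\emph{Step 1: covering.} Put $\lambda=\sqrt{v'/v}$, $C_1=7/(1-\lambda)$ and $J=(2n+1)^\rho n^{C_1}$. Given $w$, draw
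\[
u=w+B\Delta+N'' .
\]
Here $N''\sim\cN(0,(v-v')I)$, and $\Delta$ is uniform among the vectors in $\{0,\pm1\}^n$ with at most $\rho$ nonzero entries. There are at most $(2n+1)^\rho$ such vectors. Say that $w$ \emph{covers} $x$ if $\Pr(x\in\cG(u)^\rho\mid w)\ge1/J$. We claim that
\begin{equation}\label{eq:cover}
\Pr_{w\sim p_x}(w\text{ does not cover }x)\le n^{-6}\qquad\text{for all }x\in\cG^\rho .
\end{equation}
Choose $\bar x\in\cG$ within distance $\rho$ of $x$, and write $w=Bx+N'$. If $\Delta=\bar x-x$, then $u=B\bar x+N'+N''$. Define
\[
E=\{z:\bar x\in\cG(B\bar x+z)\},\qquad A=\{z:\Pr(z+N''\in E)<n^{-C_1}\}.
\]
Then $w$ covers $x$ whenever $N'\notin A$. The vectors $N'$ and $N'+N''$ have correlation $\lambda$, so Lemma~\ref{lem:borell} gives
\[
n^{-C_1}\ge\Pr(N'\in A,\ N'+N''\in E)\ge\bigl(\Pr(N'\in A)/n\bigr)^{1/(1-\lambda)} .
\]
This proves \eqref{eq:cover}.

\emph{Step 2: a dense set covered by one observation.} Let $\alpha_i=e^{-\mu_i^2\tau/2}$, so that $\alpha_i\ge n^{-4}$. For $x\in H_i$ put
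\[
\psi_x(w)=\frac{p_x(w)}{\alpha_i}\,\mathbf 1\{w\text{ covers }x\}.
\]
Consider an edge with upper end $x$ and lower end $x'$. Since $\|B(x-x')\|^2=m$, under $p_x$ we have $\log(p_x/p_{x'})=\tau/2+\sqrt\tau\,G$ with $G$ standard normal. Also $\log(\alpha_1/\alpha_0)=\tau/2-\mu_1\tau$, because $\mu_0+\mu_1=1$. Hence $p_x/\alpha_1\le p_{x'}/\alpha_0$ exactly when $G\le-\mu_1\sqrt\tau$. Using $\Phi(-t)\ge\phi(t)/(1+t)$ and \eqref{eq:cover},
\[
\int\min\{\psi_x,\psi_{x'}\}\,dw\ \ge\ \frac{\Phi(-\mu_1\sqrt\tau)}{\alpha_1}-2n^{-2}\ \ge\ \frac1{3(1+\sqrt\tau)}-2n^{-2}\ >\ \frac4{\log n}.
\]
Put $K_i'=4\alpha_iK_i/\log n$. Since $H$ is dense and $\int\psi_x\le1/\alpha_i$ for $x\in H_i$,
\[
\int\sum_{\text{edges }xx'\text{ of }H}\min\{\psi_x,\psi_{x'}\}\,dw\ >\ \int\sum_{i=0}^1K_i'\sum_{x\in H_i}\psi_x\,dw .
\]
Write each term as an integral over its level sets. We find $w$ and $t>0$ such that $\{x\in H:\psi_x(w)>t\}$ is $(K_1',K_0')$-dense. Let $H'$ be a core of this set. Every vertex of $H'$ is covered by $w$.

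\emph{Step 3: region growing.} For $S\subset H'$, let $\vol(S)$ be the sum over $S$ of the degrees in $H'$. Averaging over $u$ given $w$, we find $u$ such that $S^0=H'\cap\cG(u)^\rho$ has $\vol(S^0)\ge\vol(H')/J$. Let $S^{j+1}$ consist of $S^j$ and its neighbors in $H'$. For some $j\le\log_2J$ we have $\vol(S^{j+1})\le2\vol(S^j)$. The set $S=S^{j+1}$ contains every edge of $H'$ that touches $S^j$, so
\[
e(S)\ge\tfrac12\vol(S^j)\ge\tfrac14\vol(S)\ge\tfrac14\bigl(K_1'|S_1|+K_0'|S_0|\bigr).
\]
Finally, $S$ lies within distance $\rho+\log_2J+1\le C\rho\log n$ of $\cG(u)$.
\end{proof}

\subsubsection{Converse bound}
\begin{proof}
Suppose that, for infinitely many $n$, an algorithm with $r\le\delta\log n/\log\log n$ stages and at most $(1-\varepsilon)\mloc$ tests succeeds with probability at least a constant $c>0$. By fixing its randomness we may assume that it is deterministic.

Given a history of $j$ stages, consider continuing the algorithm with all further tests answered according to a $k$-set $x$. Let $\cG_j$ be the family of those $x$ for which the output is then $x$ with probability at least $c2^{-j-1}$. If $x\in\cG_j$ and the next stage is answered according to $x$, then $x\in\cG_{j+1}$ with probability at least $c2^{-j-2}\ge1/n$. So Lemma~\ref{lem:stage} applies to every stage.

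The family $\cG_0$ has at least $\frac c2\binom nk$ members. Together with their lower neighbors they span $k|\cG_0|$ edges, and $k|\cG_0|\ge\frac{cn}4\binom n{k-1}$. Hence $\cG_0^1$ contains a $(k/2,cn/8)$-dense set.

Now choose the outcomes of the successive stages by Lemma~\ref{lem:stage}. Along any history the values of $\tau$ sum to at most $(1-\varepsilon/2)\,2\log n/\mu_0^2\le8\log n$. When the algorithm stops, the radius is at most $(C\log n)^r\le n^{2\delta}$, and the density parameters are at least
\[
\frac k2\,n^{-(1-\varepsilon/2)\theta-\delta}=\Omega(n^{3\delta})
\qquad\text{and}\qquad
\frac{cn}8\,n^{-(1-\varepsilon/2)-\delta}=\Omega(n^{3\delta}).
\]
The final family contains only the output of the algorithm. This contradicts \eqref{eq:ball}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}
\subsubsection{Converse bound}
The next lemma shows that a very informative test must reveal a lot about the individual users.

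\begin{lemma}\label{lem:sinh}
Let $X_1,\dots,X_Q$ have any joint law with finite variances. Let $S=\sum_jX_j$ and $Y=S+Z$, with $Z\sim\cN(0,1)$ independent. Then
\[
2\sinh^2I(S;Y)\le\Bigl(\sum_j\Var X_j\Bigr)\Bigl(\sum_jI(X_j;Y)\Bigr).
\]
\end{lemma}

\begin{proof}
Let $F$ and $f$ be the distribution function and density of $Y$. Put $g=\Phi^{-1}\circ F$, so that $G=g(Y)$ is standard normal and $f=\phi(g)g'$. Since $\phi\circ\Phi^{-1}$ is concave,
\[
f(y)=\E\,(\phi\circ\Phi^{-1})\bigl(\Phi(y-S)\bigr)\le\phi(g(y)).
\]
Thus $0<g'\le1$. Moreover $I(S;Y)=h(Y)-h(G)=\E\log(1/g'(Y))$.

Gaussian integration by parts gives $\E[YG]=\E[1/g'(Y)]$ and $\E[ZG]=\E g'(Y)$. By convexity of $\sinh$ on $[0,\infty)$,
\[
\Cov(S,G)=2\,\E\sinh\log(1/g'(Y))\ge2\sinh I(S;Y).
\]
Let $\varrho_j$ be the correlation of $X_j$ and $G$. Then $h(G\mid X_j)\le\frac12\log(2\pi e(1-\varrho_j^2))$, so $I(X_j;Y)\ge\varrho_j^2/2$. Therefore $\Cov(X_j,G)\le\sqrt{2\Var(X_j)I(X_j;Y)}$. Sum over $j$ and apply Cauchy--Schwarz.
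\end{proof}

Consider a strategy of rate $R$. Conditionally on the value of $(Y_1,\dots,Y_{t-1})$, define
\[
I_t=I(U;Y_t),\qquad J_t=\sum_jI(U_j;Y_t),\qquad P_t=\frac sQ\sum_j\Var X_{j,t}.
\]
Then $\sum_t\E I_t=\ell R$ and $\sum_t\E P_t\le\ell s$. Since the $U_j$ are independent,
\[
\sum_t\E J_t=\sum_jI(U_j;Y)\le I(U;Y)=\ell R .
\]
Jensen's inequality, Lemma~\ref{lem:sinh} and Cauchy--Schwarz give
\[
\sqrt2\sinh R\le\frac1\ell\sum_t\E\sqrt{P_tJ_t}\le\sqrt{sR}.
\]
Hence $R\le C_*$, and in particular $\Cbin\le C_*$. If the $f_{j,t}$ ignore past outputs, the inputs at each time are independent, and $R\le\frac1\ell\sum_t\frac12\log(1+\frac sQ\sum_j\E X_{j,t}^2)\le C_0$.

Now take an algorithm that achieves approximate recovery with $m$ tests. Generate $D$ by choosing $k$ random disjoint sets of size $\lfloor n/k\rfloor$, and a uniform item $U_j$ from the $j$-th set. Fix these sets and the randomness of the algorithm so that approximate recovery still holds. The algorithm is then a $k$-user strategy of length $m$, with $X_{j,t}=B_{t,U_j}$. It is binary if the tests are pools. Only $e^{o(kL)}$ sets lie within distance $o(k)$ of $\widehat D$, so Fano's inequality gives $mR\ge(1-o(1))kL$. This proves all the lower bounds on thresholds in the theorem.

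\subsubsection{Adaptive achievability}
We simulate many copies of a strategy at once, separating them by Hadamard matrices.

\begin{lemma}\label{lem:sim}
Fix a strategy of length $\ell$ and rate $R>0$, at a level $s_1\le s$. Fix $\alpha,\varepsilon\in(0,1]$. There is an $(\ell+1)$-stage algorithm with at most $(1+\varepsilon)\alpha kL/R$ weighted tests that outputs a set $\cL$ with
\[
|\cL|\le2ke^{(1-\alpha)L}\qquad\text{and}\qquad |D\setminus\cL|=o(k)\ \text{ w.h.p.}
\]
If the strategy is binary, the tests are pools, and after the first stage the items are split into classes with two properties. The columns of the later tests are orthogonal across classes. W.h.p., each class contains at most a fraction $(\log n)^2/k$ of $D$ and of its complement.
\end{lemma}

\begin{proof}
\emph{Counting.} Split the items evenly into $K=(1+o(1))k\sqrt{\log n}$ buckets, where $K$ is the order of a Hadamard matrix. Perform $K=o(kL)$ tests, giving each item the Hadamard column of its bucket. Inverting the matrix yields the number of defectives in each bucket plus $\cN(0,v/K)$ noise. After rounding, the expected number of wrong counts is at most $2Ke^{-K/(8v)}=o(k)$. The expected number of defectives that share a bucket is $O(k^2/K)=o(k)$.

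Take up to $k$ buckets with estimated count one, and arrange them in groups of $Q$. Call a group \emph{proper} if each of its buckets contains exactly one defective. W.h.p.\ the proper groups contain all but $o(k)$ defectives.

\emph{Separating the groups.} Take a Hadamard matrix $\mathsf H$ of order $M=(1+\varepsilon/4+o(1))k/Q$. Assign one column to each group, and spread the remaining buckets evenly over the remaining columns. A class is the set of items assigned to one column. Each class consists of $O(\sqrt{\log n})$ buckets, and w.h.p.\ no bucket has more than $\log n$ defectives. This gives the stated size property.

In a \emph{round}, every item $i$ has a symbol $X_i$, and we perform $M$ tests in which its column is $X_i$ times the Hadamard column of its class. Items outside the groups use the symbol $1$. Inverting $\mathsf H$ yields, for each group, the sum of the symbols of its defectives plus $\cN(0,v/M)$ noise. Since $v/M\le Q/s_1$, we can add noise to make the variance exactly $Q/s_1$.

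\emph{Coding.} Split each bucket of each group into at most $\lceil e^{\alpha L}\rceil$ cells of size at most $\lceil e^{(1-\alpha)L}\rceil$. Run $Qq$ copies of the strategy in parallel, where $q=\lceil(1+\varepsilon/4)\alpha L/(\ell R)\rceil$. In copy $c$, the $j$-th bucket of a group plays user $j+c$ modulo $Q$. Each of its cells draws an independent sample of $U_{j+c}$. The items of the cell use the symbols that the strategy prescribes for this sample and for the earlier outputs of the group in this copy. For large $n$, the number of tests is
\[
K+Qq\ell M=\bigl((1+\varepsilon/4)^2+o(1)\bigr)\alpha kL/R<(1+\varepsilon)\alpha kL/R .
\]

For a proper group, $Q$ consecutive copies form one use of a fixed memoryless multiple access channel, and the samples form an i.i.d.\ random code of length $q$. By independence, $I(U_A;Y\mid U_{A^c})\ge\sum_{j\in A}I(U_j;Y\mid U_1,\dots,U_{j-1})$ for every $A\subset[Q]$. Summing over the $Q$ cyclic shifts of $A$ shows that the conditional information for $A$ is at least $|A|\ell R$ per use. Since $q\ell R\ge(1+\varepsilon/4)\alpha L$, the random coding theorem for multiple access channels~\cite{EK} identifies the $Q$ defective cells with probability $1-o(1)$. Let $\cL$ be the union of the decoded cells, and apply Markov's inequality to the number of failed groups.

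For a non-binary strategy we must also enforce $\|B_i\|^2\le m$. Pad with zero tests up to $m=\lfloor(1+\varepsilon)\alpha kL/R\rfloor$, and replace a symbol by $0$ whenever it would break the constraint. By the law of large numbers, a defective in a proper group needs squared norm at most $K+(1+o(1))Qq\ell M<m$, with probability $1-o(1)$. So w.h.p.\ only $o(k)$ groups are affected.
\end{proof}

Lemma~\ref{lem:sim} with $\alpha=1$ attains the threshold $kL/\Cbin$. For weighted tests we use Lemma~\ref{lem:kramer} with $P=s/Q$. After rescaling and applying Fano's inequality, it gives strategies with rates arbitrarily close to $\frac12\log(1+s\beta_Q)$, where $\beta_Q\ge1$ and
\[
\log(1+s\beta_Q)=-Q\log\Bigl(1-\frac{s\beta_Q^2}{Q(1+s\beta_Q)}\Bigr)\ge\frac{s\beta_Q^2}{1+s\beta_Q}.
\]
Thus $\beta_Q$ is bounded, and every limit point $\beta$ as $Q\to\infty$ satisfies $\log(1+s\beta)=s\beta^2/(1+s\beta)$. With $e^{2C}=1+s\beta$ this reads $2\sinh^2C=sC$. So the rates approach $C_*$.

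\subsubsection{Non-adaptive achievability}
We analyze the least squares estimator (LSE) with information densities, as in~\cite{SCb}. The case $\alpha=0$, $\cL=[n]$ of the next lemma gives the non-adaptive upper bound.

\begin{lemma}\label{lem:lse}
Fix $\alpha\in[0,1)$ and $\varepsilon>0$. Suppose that $|\cL|\le2ke^{(1-\alpha)L}$, and that $|D\setminus\cL|\le k'$ w.h.p., where $k'=o(k)$. Let $B$ have $m\ge(1+\varepsilon)(1-\alpha)\minf$ rows of i.i.d.\ uniform signs, independent of $(D,\cL)$. Then the minimizer of $\|u-Bx\|$ over $k$-sets $x$ with at most $k'$ items outside $\cL$ achieves approximate recovery.
\end{lemma}

\begin{proof}
Write $u=Bx^*+N$, and fix $\zeta,\gamma>0$. For $T\subset D$ with $|T|=l\ge\zeta k$, the vector $W=N+\sum_{i\in T}B_i$ has i.i.d.\ entries, with a density $p_l$. Put $\iota_t=-\log(\sqrt{2\pi v}\,p_l(W_t))$. By Jensen's inequality $0\le\iota_t\le(W_t^2+l)/(2v)$, so $\E\iota_t^2=O(1)$. Also $\E\iota_t=I_l+\frac12$, where $I_l=I(W_t-N_t;W_t)$. The central limit theorem, lower semicontinuity of mutual information and concavity give, uniformly in $l$,
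\[
I_l\ge\tfrac12\log(1+sl/k)-o(1)\ge(l/k)C_0-o(1).
\]
Sums of independent nonnegative variables with bounded second moments have exponentially small lower tails. So $\sum_t\iota_t\ge m(I_l+\frac12-\gamma)$ fails with probability $e^{-\Omega(m)}$. As $m/k\to\infty$, w.h.p.\ it holds for all $T$, and also $\|N\|^2/(2v)\le m(\frac12+\gamma)$.

Condition on $N$ and the defective columns. A candidate $x$ that misses exactly the defectives in $T$ has $l$ fresh columns. Markov's inequality gives
\[
\Pr(\|u-Bx\|\le\|N\|)\le e^{\|N\|^2/(2v)}\,\E e^{-\|u-Bx\|^2/(2v)}=e^{\|N\|^2/(2v)-\sum_t\iota_t}\le e^{-m(I_l-2\gamma)}.
\]
There are at most $\exp((1-\alpha)lL+o(kL))$ candidates for each $l$, and $(1-\alpha)lL\le m(l/k)C_0/(1+\varepsilon)$. If $\gamma$ is small in terms of $\zeta$, $\varepsilon$ and $s$, the union bound over $l\ge\zeta k$ tends to zero.
\end{proof}

\subsubsection{A binary strategy that beats $C_0$}
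The strategy uses one bit of feedback to pull the sum of $Q$ signs toward zero. Each sign still has magnitude one, so the signs become negatively correlated. Their alternating sum then has variance above $Q$.

Let $Q$ be large and even, and put $V=Q+Q/s$, $\lambda=Q/V$ and $c=\sqrt{2\lambda/\pi}$. User $j$ holds a uniform sign $\xi_j$ and an independent $\omega_j\sim\mathrm{Ber}(c/\sqrt Q)$. It first sends $\xi_j$. It then sets $\xi_j'=\xi_j$ if $\omega_j=0$, and $\xi_j'=-\mathrm{sign}(Y_1)$ otherwise, and sends $(-1)^j\xi_j'$.

Write $S=\sum_j\xi_j$, $S'=\sum_j\xi_j'$ and $S''=\sum_j(-1)^j\xi_j'$. Let $d_1$ be the relative entropy of the law of $Y_1$ from $\cN(0,V)$. Let $d_2$ be the same quantity for the law of $Y_2$ given $Y_1$. Expanding these relative entropies shows that the rate $R$ satisfies
\begin{equation}\label{eq:rate}
2R=2C_0+\frac{\E S''^2-Q}{2V}-d_1-\E d_2 .
\end{equation}

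The variable $S'-S+c\sqrt Q\,\mathrm{sign}(Y_1)$ has $L^4$ norm $O(Q^{1/4})$. By the central limit theorem, $\E[S\,\mathrm{sign}(Y_1)]/\sqrt Q\to c$. Hence
\[
\E S'^2=(1-c^2+o(1))Q,\qquad \E S'^4=O(Q^2).
\]
Let $T$ be the number of pairs $(2i-1,2i)$ on which $\xi'$ disagrees, and put $\Delta=4T/Q-1$. Given $Y_1$, the vector $\xi'$ is exchangeable. So given $(Y_1,T)$, the sum $S''$ is twice a sum of $T$ independent uniform signs. Exchangeability also gives
\[
\E[\Delta\mid S',Y_1]=\frac{Q-S'^2}{Q(Q-1)}.
\]
It follows that $\E S''^2=Q+Q\,\E\Delta=Q+c^2+o(1)$ and that $\E(\E[\Delta\mid Y_1])^2=O(Q^{-2})$.

Further, $T$ differs from a $\mathrm{Bin}(Q/2,1/2)$ variable by at most $\sum_j\omega_j$, so $\E\Delta^4=O(Q^{-2})$. Lemma~\ref{lem:gauss}(a) now gives $d_1+\E d_2=O(Q^{-2})$. By \eqref{eq:rate},
\[
R=C_0+\frac{\lambda^2}{2\pi Q}+o(1/Q),
\]
which exceeds $C_0$ for large $Q$.

\subsubsection{The limit $s\to0$}
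Since $\sinh C\ge C$, we have $C_*\le s/2$. For the lower bound, fix a Hadamard matrix $\mathsf H$ of order $Q$ and put $\kappa=\sqrt{s/Q}$. Rescale the outputs as $Y_t=\kappa S_t+\cN(0,1)$, where $S_t=\sum_jX_{j,t}$.

Each user keeps a sign $\xi_j$, initially uniform, and sends $\mathsf H_{tj}\xi_j$ at time $t\le Q$. After each output, let $\nu_j$ be the posterior mean of $\xi_j$. If $\xi_j=\mathrm{sign}(\nu_j)$, the user flips it with probability $|\nu_j|/(1+|\nu_j|)$. The new signs satisfy, under the posterior,
\begin{equation}\label{eq:flip}
\E\prod_{j\in A}\xi_j^{\mathrm{new}}=\E\prod_{j\in A}\frac{\xi_j-\nu_j}{1+|\nu_j|}.
\end{equation}

Let $\tilde O$ hide powers of $\log(1/\kappa)$ and constants depending on $Q$. We restrict to histories in which all outputs are at most $\log(1/\kappa)$ in absolute value. The other histories have probability $O(\kappa^{10})$. We claim that, before time $t$, the posterior means of the signs vanish, all other nonempty products have mean $\tilde O(\kappa^2)$, and
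\[
\E\xi_i\xi_j=-\kappa^2\sum_{t'<t}\mathsf H_{t'i}\mathsf H_{t'j}+\tilde O(\kappa^3)\qquad(i\ne j).
\]
Assume this at time $t$. Observing $Y_t$ multiplies the posterior by
\[
1+\kappa Y_tS_t+\tfrac12\kappa^2(Y_t^2-1)(S_t^2-Q)+\tilde O(\kappa^3).
\]
Thus $\nu_j=\kappa Y_t\mathsf H_{tj}+\tilde O(\kappa^2)$, the mean of $\xi_i\xi_j$ changes by $\kappa^2(Y_t^2-1)\mathsf H_{ti}\mathsf H_{tj}+\tilde O(\kappa^3)$, and longer products keep mean $\tilde O(\kappa^2)$. Equation~\eqref{eq:flip} gives the claim at time $t+1$.

By orthogonality of the rows of $\mathsf H$, the posterior variance of $S_t$ is $Q+(t-1)s+\tilde O(\kappa^3)$. By Lemma~\ref{lem:gauss}(b), the rate is at least
\[
\frac1Q\sum_{t=1}^Q\frac12\log\Bigl(1+s+\frac{(t-1)s^2}Q\Bigr)-o(s^2)=\frac s2-\frac{s^2}{4Q}-o(s^2).
\]
Since $Q$ can be arbitrarily large, the proof of Theorem~\ref{thm:approx} is complete.\qed

\subsection{Proof of Theorem \ref{thm:exact}}
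The non-adaptive lower bounds follow from Theorems~\ref{thm:stage} and~\ref{thm:approx}. For the upper bounds we turn approximate recovery into exact recovery by iterated thresholding, in the manner of~\cite{BD}.

\subsubsection{Removing the interference}
Fix $\alpha=\alpha(\theta)\in(0,\mu_1/3)$ so small that
\begin{equation}\label{eq:alpha}
1-(1-\alpha)(1-3\alpha/\mu_1)^2\le\theta/8 .
\end{equation}
Let $B$ have $m_0$ rows of i.i.d.\ uniform signs, where $m_0\ge(1-\alpha)\mloc$, and let $u=Bx^*+N$. Define the ideal scores
\[
z_i=x_i^*+\langle B_i,N\rangle/m_0,\qquad\text{so that}\quad z_i-x_i^*\sim\cN(0,v/m_0).
\]
Let $F^*$ consist of the non-defectives with $z_i\ge\mu_0-3\alpha$ and the defectives with $z_i\le\mu_0+3\alpha$. Gaussian tail bounds and \eqref{eq:alpha} give $\E|F^*|\le2n^{\theta/8}$. They also give, w.h.p.,
\begin{equation}\label{eq:scores}
|F^*|\le k^{1/4},\qquad \max_{i\notin D}z_i\le\mu_0+\alpha,\qquad\min_{i\in D}z_i\ge\mu_0-\alpha .
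\end{equation}

\begin{lemma}\label{lem:clean}
From $(B,u)$ and any estimate of $D$ with $o(k)$ errors w.h.p., one can compute $\hat z$ with $\max_i|\hat z_i-z_i|=o(1)$ w.h.p.
\end{lemma}

\begin{proof}
Given an estimate $x\in\{0,1\}^n$, compute
\[
\hat z=x+B^\top(u-Bx)/m_0=z+(B^\top B/m_0-I)(x^*-x).
\]
Replace $x$ by the indicator of $\{i:\hat z_i\ge\mu_0\}$, and repeat.

By the restricted isometry property~\cite{BDDW}, there is $c>0$ such that w.h.p.\ all principal submatrices of $B^\top B/m_0-I$ of size at most $cm_0/\log n=\Omega(k)$ have norm at most $\alpha$. So if $x$ has $t=o(k)$ errors, at most $t/9$ coordinates satisfy $|\hat z_i-z_i|\ge3\alpha$. The next estimate therefore has at most $|F^*|+t/9$ errors. After $\lceil\log n\rceil$ steps at most $2k^{1/4}$ errors remain.

By Hoeffding's inequality, w.h.p.\ every entry of $B^\top B/m_0-I$ is $O(k^{-1/2})$. The scores computed from the last estimate are thus within $O(k^{-1/4})$ of $z$.
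\end{proof}

\subsubsection{Non-adaptive achievability}
Take $m_0\ge(1+\varepsilon)\max\{\minf,\mloc\}$, and apply Lemma~\ref{lem:lse} with $\cL=[n]$ and then Lemma~\ref{lem:clean}. W.h.p.\ all non-defectives have $z_i\le\mu_0/\sqrt{1+\varepsilon}$, and all defectives have $z_i\ge1-\mu_1/\sqrt{1+\varepsilon}$. Thresholding $\hat z$ at $\mu_0$ therefore recovers $D$.

\subsubsection{Three-stage achievability}
Fix a binary strategy of length two and rate $R>C_0$, and put $\eta=\alpha(1-C_0/R)$. Then
\[
(1-\eta)\minf=\alpha kL/R+(1-\alpha)\minf\ge kL/R .
\]
Let $m=(1+\varepsilon)\max\{(1-\eta)\minf,\mloc\}$, with $\varepsilon\le1$. Run Lemma~\ref{lem:sim}, which uses at most $(1+\varepsilon)\alpha kL/R\le\alpha m$ tests. Let $B'$ be the matrix of its $m_1$ tests in stages two and three, with outcomes $u'=B'x^*+N'$. Spend the remaining $m_0$ tests on independent uniform signs in the first stage. Up to rounding,
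\[
m_0\ge(1+\varepsilon)(1-\alpha)\max\{\minf,\mloc\},\qquad m_0+m_1=(1-o(1))m .
\]
Lemmas~\ref{lem:lse} and~\ref{lem:clean} give the scores $\hat z$. Let $F=\{i:|\hat z_i-\mu_0|\le2\alpha\}$. By \eqref{eq:scores}, w.h.p.\ thresholding at $\mu_0$ is correct outside $F$, and $F\subset F^*$.

It remains to classify $F$, for which we reuse the adaptive tests. Condition on $D$ and on the whole run of Lemma~\ref{lem:sim}. The law of $F^*$ is invariant under permutations of $D$ and of its complement. So the probability that $|F^*|\le k^{1/4}$ and two of its items share a class is $O(k^{-1/2}\log^2n)+o(1)$. Hence w.h.p.\ the columns $B_i'$, $i\in F$, are orthogonal.

Subtract the columns of the known defectives outside $F$ from $u'$, and correlate with $B_i'$. This yields $x_i^*+\langle B_i',N'\rangle/m_1$ for each $i\in F$. A weighted average with $\hat z_i$ gives
\[
x_i^*+\frac{\langle B_i,N\rangle+\langle B_i',N'\rangle}{m_0+m_1}+o(1).
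\]
Every matrix entry is a sign chosen before the corresponding noise is drawn. So for each fixed $i\in[n]$ the middle term is exactly $\cN(0,v/(m_0+m_1))$. Since $m_0+m_1\ge(1+\varepsilon/2)\mloc$, a union bound over $D$ and its complement shows that thresholding at $\mu_0$ is correct on all of $F$.\qed

\subsubsection{Proof of Corollary \ref{cor}}
For fixed $s$,
\[
\frac{\minf}{\mloc}\to\frac{s}{\log(1+s)}\cdot\frac{1-\sqrt\theta}{1+\sqrt\theta},
\]
which increases in $s$ and equals $1$ at $s_\theta$. Theorems~\ref{thm:stage} and~\ref{thm:exact} give the first two claims for fixed $s$.

If $s\to0$, take the non-adaptive design for $s_\theta$, repeat each test $\lceil s_\theta/s\rceil$ times, and average the outcomes. This uses $(1+\varepsilon+o(1))\mloc$ tests.

For the last claim, fix a binary strategy of length two at level $s_\theta$, with rate $R>C_0(s_\theta)$. Lemma~\ref{lem:sim} allows it for every $s\ge s_\theta$. So $\eta=\alpha(1-C_0(s)/R)$ stays bounded away from zero as $s\downarrow s_\theta$, and $(1-\eta)\minf\le\mloc$ on an interval above $s_\theta$.\qed

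\section{Future Directions}
We expect Theorem~\ref{thm:stage} to hold with no limit on the number of stages. Our proof multiplies the radius by a factor of order $\log n$ in each stage, and so stops at order $\log n/\log\log n$ stages.

A second problem is to compute $\Cbin$, or at least to decide whether it equals $C_*$. It is also open whether the adaptive threshold for exact recovery equals $\max\{kL/\Cbin,\mloc\}$ for every $s$.

\section*{Appendix}
\begin{lemma}[Reverse hypercontractivity~\cite{Bor,MORSS}]\label{lem:borell}
Let $G,G'$ be jointly Gaussian standard vectors with $\E[GG'^\top]=\lambda I$, where $0\le\lambda<1$. For all measurable sets $A$ and $E$,
\[
\Pr(G\in A,\ G'\in E)\ge\bigl(\Pr(G\in A)\Pr(G'\in E)\bigr)^{1/(1-\lambda)}.
\]
\end{lemma}

\begin{lemma}[Kramer's codes~\cite{Kra}; see also~\cite{AWKJ}]\label{lem:kramer}
Consider the real Gaussian multiple access channel with $Q\ge2$ users, unit noise variance, perfect feedback, and expected average power at most $P$ per user. Every sum rate below $\frac12\log(1+QP\beta_Q)$ is achievable with vanishing error, where $\beta_Q\in[1,Q]$ solves
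\[
(1+QP\beta)^{Q-1}=\bigl(1+P\beta(Q-\beta)\bigr)^Q .
\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
(a) Fix $s$. Let $Y=t(\epsilon_1+\dots+\epsilon_T)+\cN(0,Q/s)$, where $t\in\{1,2\}$, the $\epsilon_i$ are uniform signs, $t^2T\le2Q$, and all variables are independent. Put $\Delta=t^2T/Q-1$. The relative entropy of $Y$ from $\cN(0,Q+Q/s)$ is
\[
O\bigl((\E\Delta)^2+(\E\Delta^2)^2+Q^{-2}\bigr).
\]
(b) Fix $Q$. Let $|S|\le Q$ and $\E S=0$, and let $Z\sim\cN(0,1)$ be independent of $S$. As $\kappa\to0$, uniformly in the law of $S$,
\[
I(S;\kappa S+Z)=\tfrac12\log(1+\kappa^2\Var S)-O(\kappa^6).
\]
\end{lemma}

\begin{proof}
For a random variable $W$, put $F(z)=\E e^{zW-z^2/2}$ for $z\in\mathbb C$. Its Taylor coefficients are $\E\,\mathrm{He}_j(W)/j!$, where $\mathrm{He}_j$ are the Hermite polynomials. Relative entropy is at most the $\chi^2$-divergence. By Parseval's identity, the relative entropy of $W$ from $\cN(0,1)$ is therefore at most
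\begin{equation}\label{eq:fock}
\sum_{j\ge1}\frac{(\E\,\mathrm{He}_j(W))^2}{j!}=\frac1\pi\int_{\mathbb C}|F(z)-1|^2e^{-|z|^2}\,d^2z .
\end{equation}

(a) Let $V=Q+Q/s$, $\lambda=Q/V<1$ and $W=Y/\sqrt V$. Then $F(z)=e^{-\lambda z^2/2}\,\E\cosh^T(tz/\sqrt V)$. Compare it with $F_0(z)=\E e^{\lambda\Delta z^2/2}$. Since $|\cosh w|\le e^{(\mathrm{Re}\,w)^2/2}$ and $|\Delta|\le1$, both functions are bounded in modulus by $e^{\lambda|z|^2/2}$. So the region $|z|>\log Q$ contributes $O(Q^{-2})$ to \eqref{eq:fock}. For $|z|\le\log Q$, Taylor expansion gives
\[
|F-F_0|=O(|z|^4/Q)\,e^{\lambda|z|^2/2},\qquad |F_0-1|\le|\E\Delta|\,|z|^2+\E\Delta^2\,|z|^4e^{\lambda|z|^2/2}.
\]
Integrating proves (a).

(b) Let $V=1+\kappa^2\Var S$, $W=(\kappa S+Z)/\sqrt V$ and $w=\kappa z/\sqrt V$. Then
\[
F(z)=e^{-w^2\Var(S)/2}\,\E e^{wS}=1+O\bigl(|w|^3e^{Q|w|+Q^2|w|^2/2}\bigr),
\]
so \eqref{eq:fock} is $O(\kappa^6)$. The mutual information equals $\frac12\log V$ minus the relative entropy of $W$ from $\cN(0,1)$.
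\end{proof}

\end{document}
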